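# A SHORT PROOF OF THE RISK BOUND FOR LOCALLY ADAPTIVE ESTIMATION OF WAVELET SPECTRA

Claude

*Autonomous unpublished manuscript*

We give an elementary, self-contained proof of the risk bound of Van Bellegem and von Sachs (2008) for their pointwise adaptive estimator of an *evolutionary wavelet spectrum*. The proof starts from the observation that one row operation makes the Gram matrix of the Haar *autocorrelation wavelets* diagonally dominant. The scales can then be treated one at a time. The resulting bound is nonasymptotic, sharper than the original, and valid under fewer assumptions. The deviation inequality with estimated variance is also recovered.

**1. Introduction.** The second order structure of a time series often changes over the period of observation. The rescaled time of Dahlhaus (1997) makes an asymptotic theory of such series possible. In the wavelet version of this theory [Nason, von Sachs and Kroisandt (2000)], the autocovariance near the rescaled time $z$ is expanded as

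$$(1.1)\qquad c_X(z,\tau)=\sum_{j=-\infty}^{-1}S_j(z)\Psi_j(\tau),$$

where the $\Psi_j$ are autocorrelation wavelets and $S_j(z)$ is the *evolutionary wavelet spectrum*. Since the $\Psi_j$ are not orthogonal, estimating $S_j$ from $T$ observations involves the inverse of a finite section $A_T$ of their Gram matrix.

Van Bellegem and von Sachs (2008), hereafter VS, allow the spectrum to jump. Working with Haar wavelets, they estimate $S_j(z_0)$ by averaging a corrected periodogram over an interval selected by the method of Lepski (1990). Related selection rules are studied in regression [Spokoiny (1998)], in volatility estimation [Mercurio and Spokoiny (2004)] and for other locally stationary models [Dahlhaus and Richter (2019)]. The main result of VS, their Theorem 2, is the bound

$$(1.2)\qquad \mathrm E|\tilde S_j(z_0)-S_j(z_0)|^p\le K\delta^{-p}T^{-p/2}(2^{j/2}\delta^{-1}+k_T)^p,\qquad T>T_0,$$

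in a region where the spectrum is homogeneous. Here $p\ge2$, $k_T\sim\log_2T$ and $\delta$ is the minimal length of the intervals used.

Their proof is the only one we know of. It rests on the theorem that the rescaled Gram matrix has a bounded inverse on $\ell^2$ [Nason et al. (2000), Theorem 2; for later results of this type, see Cardinali and Nason (2017) and McGonigle, Killick and Nunes (2022)]. It goes on to approximate the matrix of a quadratic form by truncated Toeplitz matrices, and then treats two cases. One uses an exponential inequality following Dahlhaus and Polonik (2006), and the other an expansion of moments in cumulants.

In this article, these steps are replaced by direct consequences of the inequality

$$(1.3)\qquad \sum_{\ell}2^{-\ell}\,|(A_T^{-1})_{j\ell}|\le39.$$

For the same sum, VS obtain $O(2^{j/2}\sqrt T)$ from the $\ell^2$ theorem. The proof of (1.3) is a short computation. Once it is available, the bias of a local average and both norms of its quadratic form follow by adding up crude bounds for the individual scales. A maximal inequality and the triangle inequality then give (1.2), with the smaller right-hand side $Kk_T^p(\delta T)^{-p/2}$.

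Several ingredients are known, and are reproved here because each takes only a few lines. The entries of the Haar Gram matrix are in Nason et al. (2000); see also Eckley and Nason (2005). The wavelet spectrum of white noise is in Fryzlewicz, Van Bellegem and von Sachs (2003), and domination by that spectrum is used as a condition by Fryzlewicz and Nason (2006). Bounding an inverse by diagonal dominance is classical [Varah (1975)], as is our treatment of the Laplace transform of a Gaussian quadratic form [Laurent and Massart (2000)]. The comparison of the selected interval with one of its test intervals is Lepski's argument, which VS also use.

Section 2 fixes the model. Section 3 concerns averages over a given interval. It includes the other theorem of VS, on estimated variances, which is not needed for (1.2). The risk bound is stated in Section 4. Its complete proof consists of Appendices A, B.1 and B.2, and uses no result from the papers cited above.

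**2. The locally stationary wavelet model.** We follow the notation of VS.

2.1. *The Haar system.* For $j=-1,-2,\ldots$ and $k\in\mathbb Z$, let $\mathcal L_j=2^{-j}$ and

$$\psi_{jk}(t)=2^{j/2}\{\mathbb I_{[0,\mathcal L_j/2)}(k-t)-\mathbb I_{[\mathcal L_j/2,\mathcal L_j)}(k-t)\},\qquad t\in\mathbb Z.$$

These are unit vectors of $\ell^2(\mathbb Z)$. Put $\Psi_j(\tau)=\sum_k\psi_{jk}(0)\psi_{jk}(\tau)$ and $A_{j\ell}=\langle\Psi_j,\Psi_\ell\rangle$. For $T\ge2$, let $J=\lfloor\log_2T\rfloor$ and $A_T=(A_{j\ell})_{-J\le j,\ell\le-1}$. We write $a_{j\ell}$ for the entries of $A_T^{-1}$, which exists by Lemma A.2.

2.2. *The process and its spectrum.*

DEFINITION 1. A locally stationary wavelet process is an array

$$X_{t,T}=\sum_{j=-\infty}^{-1}\sum_{k=0}^{T-1}w_{jk;T}\,\psi_{jk}(t)\,\xi_{jk},\qquad t=0,\ldots,T-1,$$

with centered orthonormal increments $\xi_{jk}$ and real amplitudes $w_{jk;T}$, subject to the following condition. There are functions $W_j$ on $[0,1)$ and constants $C_j,L_j,\rho$ such that, with $S_j=W_j^2$, the sum $\sum_jS_j$ is bounded and

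$$(2.1)\qquad \Big|w_{jk;T}-W_j\Big(\frac kT\Big)\Big|\le\frac{C_j}T,\qquad \mathrm{TV}(S_j)\le L_j,\qquad\sum_j\mathcal L_j(\mathcal L_jL_j+C_j)\le\rho.$$

Here TV denotes total variation. We work throughout under the next two assumptions, which are Assumptions 3 and 4 of VS. Their Assumptions 1 and 2 are not needed.

ASSUMPTION 1. The $\xi_{jk}$ are jointly Gaussian.

ASSUMPTION 2. $\sum_{\ell<-J}\sup_zS_\ell(z)=O(T^{-1})$.

Taking $T=2^{-j-1}$ in Assumption 2 gives $\sup_zS_j(z)=O(2^j)$. Also, $C_j\le\rho2^j$ by (2.1). Hence there is a constant $\kappa$ such that, for all $j,k,z$ and $T$,

$$(2.2)\qquad S_j(z)\le\kappa2^j,\qquad w_{jk;T}^2\le\kappa2^j,\qquad\Big|w_{jk;T}^2-S_j\Big(\frac kT\Big)\Big|\le\frac{2\sqrt\kappa\,C_j}T.$$

**3. Estimation on a given interval.**

3.1. *The averaged periodogram and its properties.* For an interval $\mathcal R\subseteq[0,1)$, let $\mathcal RT$ be the set of integers $k$ with $k/T\in\mathcal R$. Its cardinality $|\mathcal RT|$ differs from $|\mathcal R|T$ by at most one. With $I_\ell(k)=(\sum_{t=0}^{T-1}X_{t,T}\psi_{\ell k}(t))^2$, the preliminary estimator of VS and its target are

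$$Q_{j,\mathcal R;T}=\frac1{|\mathcal RT|}\sum_{k\in\mathcal RT}\Big\{\sum_{\ell=-J}^{-1}a_{j\ell}I_\ell(k)+z_{j,k;T}\Big\},\qquad Q_{j,\mathcal R}=\frac1{|\mathcal R|}\int_{\mathcal R}S_j(z)\,dz.$$

The regularizing variables $z_{j,k;T}$ are independent $\mathcal N(0,C^22^j)$, independent of the data, with $C>0$ given. Let $\sigma_{j,\mathcal R,T}^2=\operatorname{Var}Q_{j,\mathcal R;T}$.

PROPOSITION 1. *There is a constant $K_0\ge1$, depending only on $\kappa,\rho$ and $C$, such that for all $T\ge2$, all $j=-1,\ldots,-J$ and all intervals $\mathcal R$ with $n=|\mathcal RT|\ge1$,*

$$(3.1)\qquad|\mathrm EQ_{j,\mathcal R;T}-Q_{j,\mathcal R}|\le K_0/n,$$

$$(3.2)\qquad C^22^j/n\le\sigma_{j,\mathcal R,T}^2\le K_02^j/n.$$

*Moreover, $D_{j,\mathcal R}:=|Q_{j,\mathcal R;T}-\mathrm EQ_{j,\mathcal R;T}|+K_0/n$ satisfies*

$$(3.3)\qquad\mathrm E\exp(tD_{j,\mathcal R})\le2\exp(1+t^2\sigma_{j,\mathcal R,T}^2),\qquad0\le t\le n/K_0.$$

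See Appendix B.1 for the proof. Note that $D_{j,\mathcal R}$ bounds the error $|Q_{j,\mathcal R;T}-Q_{j,\mathcal R}|$, and that it depends on $\mathcal R$ only through the set $\mathcal RT$.

3.2. *Unknown variance.* Let $\Sigma_T$ be the covariance matrix of $\underline X_T=(X_{0,T},\ldots,X_{T-1,T})'$. The quadratic part of $Q_{j,\mathcal R;T}$ is $\underline X_T'U\underline X_T$, where

$$(3.4)\qquad U=\frac1{|\mathcal RT|}\sum_{\ell=-J}^{-1}a_{j\ell}H_\ell,\qquad H_\ell=\Big(\sum_{k\in\mathcal RT}\psi_{\ell k}(s)\psi_{\ell k}(t)\Big)_{0\le s,t<T}.$$

Write $\|\cdot\|_2$ and $\|\cdot\|_{\rm spec}$ for the Euclidean (Frobenius) and spectral norms. Given windows $\mathcal R_T(s)\ni s/T$ of length $h_T$ and a lag $M_T\ge1$, VS estimate the variance by $\tilde\sigma_{j,\mathcal R,T}^2=2\|U\tilde\Sigma_T\|_2^2+C^22^j/|\mathcal RT|$, where

$$(\tilde\Sigma_T)_{st}=\sum_{m=-J}^{-1}Q_{m,\mathcal R_T(s);T}\,\Psi_m(t-s)\,\mathbb I_{|t-s|\le M_T}.$$

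The following assumption is used only in Theorem 1. It is implied by Assumptions 5 and 6 of VS.

ASSUMPTION 3. With $r_T=\sum_{|u|>M_T}\sup_z|c_X(z,u)|$, the three sequences $h_T$, $r_T$ and $M_T\log^2T/(h_TT)$ are $o(2^{-J_T})$, for a given sequence of integers $J_T\ge1$.

THEOREM 1. *Let Assumptions 1–3 hold and fix an interval $\mathcal R$. Uniformly in $\eta>0$ and $j=-1,\ldots,-J_T$,*

$$\Pr(|Q_{j,\mathcal R;T}-Q_{j,\mathcal R}|>2\tilde\sigma_{j,\mathcal R,T}\,\eta)\le2e\exp\Big\{-\frac{\eta^2}4\Big/\Big[1+\frac{K_0\eta}{|\mathcal RT|\sigma_{j,\mathcal R,T}}\Big]\Big\}+o(1).$$

This is proved in Appendix B.3. It implies Theorem 1 of VS, with their $\gamma_T$ equal to zero. Indeed, their bound has $3+e$ in place of $2e$, $16$ in place of $4$, and at least a fixed multiple of $(2^jT)^{1/2}$ in place of $K_0$. The last quantity tends to infinity under Assumption 3.

**4. The pointwise adaptive estimator.** Fix a point $z_0$, a scale $j\in\{-1,\ldots,-J\}$ and numbers $p\ge2$, $\alpha>0$. Set

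$$\eta_0=5(2\alpha+p),\qquad\eta=2^{-j/2}\eta_0,$$

and let $k_T\ge c\log T$ for some $c>0$. This covers the choice $k_T\sim\log_2T$.

4.1. *The selection rule.* Let $\Lambda$ be a finite set of candidate intervals containing $z_0$. Each $\mathcal I\in\Lambda$ has a finite nonempty set $\wp(\mathcal I)$ of test intervals $\mathcal U\subseteq\mathcal I$, all of length at least $\delta$. These sets may depend on $T$. The candidate $\mathcal I$ is *accepted* if

$$(4.1)\qquad|Q_{j,\mathcal I;T}-Q_{j,\mathcal U;T}|\le2\eta(\sigma_{j,\mathcal I,T}+\sigma_{j,\mathcal U,T})k_T\qquad\text{for all }\mathcal U\in\wp(\mathcal I).$$

As in VS, the procedure starts from a shortest candidate $\mathcal I_0$, which is not tested. We express this by putting $\wp(\mathcal I_0)=\{\mathcal I_0\}$. Let $\tilde{\mathcal R}$ be a longest accepted candidate, and define

$$\tilde S_j(z_0)=Q_{j,\tilde{\mathcal R};T}.$$

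4.2. *The risk in homogeneous regions.* The spectrum is *homogeneous* on an interval $\mathcal R$ if

$$(4.2)\qquad b(\mathcal R):=\sup_{z\in\mathcal R}|S_j(z)-Q_{j,\mathcal R}|\le2^{-j/2}\sqrt{\alpha+p}\;\sigma_{j,\mathcal R,T}\,k_T.$$

Suppose that this holds for an interval $\mathcal R\ni z_0$. The test sets must be related to the region of homogeneity if the procedure is to benefit from it. Call an interval *safe* if it lies in some interval that contains $z_0$ and satisfies (4.2). For example, every subinterval of $\mathcal R$ is safe.

ASSUMPTION 4. At least one of the following holds:

(a) every candidate has a safe test interval;

(b) $\mathcal R\in\Lambda$, and every candidate at least as long as $\mathcal R$ has a safe test interval.

REMARK 1. Condition (a) spells out how VS use their Assumption 7(3) and the homogeneity of $\mathcal R$. In their Appendix B.8, a selected interval shorter than $\mathcal R$ is taken to satisfy (4.2), and any other is taken to have a test interval inside $\mathcal R$. In both cases it has a safe test interval. Condition (a) also holds for the grids of their Remark 6. There $\mathcal I_0$ is a test interval of every candidate, and their procedure supposes homogeneity on $\mathcal I_0$. Condition (b) is an alternative that asks nothing of the short candidates.

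Some such condition is necessary for (1.2). Let $S_{-1}=1+\mathbb I_{[1/2,1)}$ be the only active scale, and take $z_0=1/4$, $\mathcal R=(0,1/2)$, $\Lambda=\{\mathcal R,(0,1)\}$ and $\wp(\mathcal I)=\{\mathcal I\}$. Then $\tilde{\mathcal R}=(0,1)$, so the estimator converges to $3/2$, whereas $S_{-1}(z_0)=1$.

THEOREM 2. *Let the spectrum $S_j$ be homogeneous on $\mathcal R\ni z_0$, and let Assumptions 1, 2 and 4 hold. There are constants $K$ and $n_0$, depending only on $\kappa,\rho,C,p,\alpha$ and $c$, such that*

$$(4.3)\qquad\mathrm E|\tilde S_j(z_0)-S_j(z_0)|^p\le K\Big(\frac{k_T}{\sqrt{\delta T}}\Big)^p\qquad\text{whenever }\delta T\ge n_0.$$

The proof is in Appendix B.2. Since $\delta\le1$, (4.3) implies (1.2) with $T_0=n_0/\delta$.

REMARK 2. The constants do not depend on $j$ or $\delta$, so both may vary with $T$. No bound on the number of test intervals is needed [compare Assumption 7(2) of VS]. As in Theorem 2 of VS, the rule (4.1) uses the exact variances.

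## APPENDIX A: THE HAAR AUTOCORRELATION WAVELETS AND THEIR GRAM MATRIX

LEMMA A.1. (a) *For every finitely supported sequence $x$,*

$$(\mathrm A.1)\qquad\sum_{m<0}2^m\sum_{k\in\mathbb Z}\langle x,\psi_{mk}\rangle^2=\|x\|_2^2.$$

(b) *With $N=\mathcal L_\ell$ and $M=\mathcal L_m$,*

$$(\mathrm A.2)\qquad A_{\ell\ell}=\frac{N^2+5}{3N},\qquad A_{\ell m}=A_{m\ell}=\frac{M^2/2+1}N\quad\text{if }M<N.$$

*In particular, for all $\ell$ and $m$,*

$$(\mathrm A.3)\qquad(\mathcal L_\ell\vee\mathcal L_m)A_{\ell m}\le(\mathcal L_\ell\wedge\mathcal L_m)^2.$$

PROOF. Let $\Phi_N(\tau)=(1-|\tau|/N)_+$. The indicator of $N$ consecutive integers has autocorrelation sequence $N\Phi_N$. The parallelogram law, applied to the indicators of the two halves of the support of $\psi_{\ell0}$, therefore gives

$$\Psi_\ell=2\Phi_{N/2}-\Phi_N.$$

Thus $\sum_\ell2^\ell\Psi_\ell$ telescopes to $\Phi_1=\mathbb I_{\{0\}}$. This proves (a), because $\sum_k\langle x,\psi_{mk}\rangle^2=\sum_{s,t}x_sx_t\Psi_m(s-t)$.

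For positive integers $P\le P'$,

$$\langle\Phi_P,\Phi_{P'}\rangle=\sum_\tau\Phi_P(\tau)-\frac1{P'}\sum_\tau|\tau|\Phi_P(\tau)=P-\frac{P^2-1}{3P'}.$$

Expanding $\langle2\Phi_{M/2}-\Phi_M,\,2\Phi_{N/2}-\Phi_N\rangle$ gives (A.2). Since $M,N\ge2$, (A.3) follows. $\square$

LEMMA A.2. *The matrix $A_T$ is invertible and, for $j=-1,\ldots,-J$,*

$$(\mathrm A.4)\qquad\sum_\ell\mathcal L_\ell|a_{j\ell}|\le39,\qquad\sum_\ell\mathcal L_\ell^{1/2}|a_{j\ell}|\le234\cdot2^{j/2}.$$

PROOF. Define $B_{m\ell}=2A_{m\ell}-A_{m+1,\ell}$ for $-J\le m,\ell\le-1$, with $A_{0\ell}=0$. By (A.2), the only nonzero entry in column $-1$ of $B$ is $B_{-1,-1}=3$. For $\ell\le-2$ and $N=\mathcal L_\ell$,

$$B_{m\ell}=\begin{cases}6/N,&m=-1,\\ (7\mathcal L_m^2/8+1)/N,&\ell<m<-1,\\ 13N/24+7/(3N),&m=\ell,\\ N/6-2/(3N),&m=\ell-1,\\ 0,&m<\ell-1.\end{cases}$$

All these entries are nonnegative. As $\sum_{m>\ell}\mathcal L_m^2=(N^2-4)/3$, those with $m>\ell$ add up to $7N/24+(|\ell|-2/3)/N$. Hence

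$$B_{\ell\ell}-\sum_{m\ne\ell}|B_{m\ell}|\ge\frac N{12}-\frac{|\ell|-11/3}N\ge\frac N{13},$$

where the last step uses $(|\ell|-11/3)4^{-|\ell|}\le1/768$. By the triangle inequality, every vector $x$ therefore satisfies

$$\frac1{13}\sum_\ell\mathcal L_\ell|x_\ell|\le\|Bx\|_1\le3\|A_Tx\|_1.$$

So $A_T$ is invertible. Taking for $x$ a column of the symmetric matrix $A_T^{-1}$ gives the first bound.

By symmetry again, the first bound implies $|a_{j\ell}|\le39/(\mathcal L_j\vee\mathcal L_\ell)$. That is, $\mathcal L_\ell^{1/2}|a_{j\ell}|\le39\cdot2^{j/2}2^{-|j-\ell|/2}$, and summing over $\ell$ gives the second bound. $\square$

## APPENDIX B: PROOFS

The letter $K$ denotes a constant that may change from line to line. It depends only on $\kappa,\rho$ and $C$, and in Appendix B.2 also on $p,\alpha$ and $c$.

Put $v_m(k)=w_{mk;T}^2$ for $0\le k<T$ and $v_m(k)=0$ otherwise. For $x$ supported in $\{0,\ldots,T-1\}$, (2.2) and (A.1) give

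$$(\mathrm B.1)\qquad x'\Sigma_Tx=\sum_{m<0}\sum_kv_m(k)\langle x,\psi_{mk}\rangle^2\le\kappa\|x\|_2^2.$$

**B.1. Proof of Proposition 1.**

*Expectation.* Fix $\ell\ge-J$ and let $G_m(u)=\langle\psi_{\ell0},\psi_{mu}\rangle^2$. This vanishes unless $|u|<\mathcal L_\ell\vee\mathcal L_m$, and

$$\sum_uG_m(u)=\sum_{s,t}\psi_{\ell0}(s)\psi_{\ell0}(t)\Psi_m(s-t)=A_{\ell m}.$$

If $\mathcal L_\ell-1\le k<T$, then $\psi_{\ell k}$ is supported in the period of observation, so

$$(\mathrm B.2)\qquad\mathrm EI_\ell(k)=\sum_{m<0}\sum_uG_m(u)\,v_m(k+u).$$

There are fewer than $\mathcal L_\ell$ other values of $k$ in $\mathcal RT$. For these, both sides of (B.2) lie in $[0,\kappa]$, by (B.1) and (A.1).

Set $V_m=\sum_{k\in\mathcal RT}v_m(k)$ for $m\ge-J$ and $V_m=0$ for $m<-J$. Whenever $G_m(u)\ne0$,

$$\Big|\sum_{k\in\mathcal RT}v_m(k+u)-V_m\Big|\le\kappa2^m(\mathcal L_\ell\vee\mathcal L_m).$$

For $m\ge-J$, this holds because the shift exchanges at most $|u|$ terms, all in $[0,\kappa2^m]$. For $m<-J$, it holds because the sum has $n\le T<\mathcal L_m$ terms. Summing (B.2) over $k$ and using (A.3), we obtain

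$$\Big|\sum_{k\in\mathcal RT}\mathrm EI_\ell(k)-\sum_{m=-J}^{-1}A_{\ell m}V_m\Big|\le\kappa\mathcal L_\ell+\kappa\sum_{m<0}\frac{(\mathcal L_\ell\wedge\mathcal L_m)^2}{\mathcal L_m}\le4\kappa\mathcal L_\ell.$$

Now multiply the difference on the left by $a_{j\ell}$ and sum over $\ell$. By (A.4),

$$|n\,\mathrm EQ_{j,\mathcal R;T}-V_j|\le156\kappa.$$

By (2.2), $V_j$ is within $2\sqrt\kappa\,C_j$ of $\sum_{k\in\mathcal RT}S_j(k/T)$. This Riemann sum is within $L_j+4\kappa$ of $nQ_{j,\mathcal R}$. Indeed, the cells between consecutive grid points of $\mathcal R$ contribute at most $\mathrm{TV}(S_j)$. The last grid point, the two end pieces and the difference between $n$ and $|\mathcal R|T$ contribute at most $\kappa$ each. Since $C_j,L_j\le\rho$, (3.1) follows.

*Variance.* Let $F$ be the matrix with columns $\psi_{\ell k}$, $k\in\mathcal RT$. The matrix $H_\ell$ in (3.4) is a submatrix of $FF'$, which has the same nonzero eigenvalues as $F'F=(\Psi_\ell(k-k'))_{k,k'}$. Each of the $n$ rows of $F'F$ has at most $2\mathcal L_\ell$ nonzero entries, all of modulus at most one. Thus $\|H_\ell\|_{\rm spec}\le2\mathcal L_\ell$ and $\|H_\ell\|_2^2\le2n\mathcal L_\ell$, and (A.4) gives

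$$(\mathrm B.3)\qquad\|U\|_{\rm spec}\le78/n,\qquad\|U\|_2^2\le K2^j/n.$$

Let $\lambda_1,\ldots,\lambda_T$ be the eigenvalues of $\Sigma_T^{1/2}U\Sigma_T^{1/2}$. By (B.1) and (B.3), $|\lambda_i|\le78\kappa/n$ and $\sum_i\lambda_i^2\le K2^j/n$. With independent standard Gaussian variables $Z_0,\ldots,Z_T$,

$$Y:=Q_{j,\mathcal R;T}-\mathrm EQ_{j,\mathcal R;T}\ \overset d=\ \sum_{i=1}^T\lambda_i(Z_i^2-1)+C(2^j/n)^{1/2}Z_0.$$

Hence $\sigma_{j,\mathcal R,T}^2=2\sum_i\lambda_i^2+C^22^j/n$, which proves (3.2).

*Exponential moment.* For $|y|\le1/4$,

$$\log\mathrm Ee^{y(Z_1^2-1)}=-y-\tfrac12\log(1-2y)\le\frac{y^2}{1-2|y|}\le2y^2.$$

Choose $K_0\ge1\vee312\kappa$ large enough for (3.1) and (3.2). For $0\le t\le n/K_0$ we have $|t\lambda_i|\le1/4$, so $\mathrm Ee^{\pm tY}\le\exp(t^2\sigma_{j,\mathcal R,T}^2)$. Since $tD_{j,\mathcal R}\le t|Y|+1$, (3.3) follows. $\square$

**B.2. Proof of Theorem 2.** We drop the indices $j$ and $T$ from $\sigma$ and $D$. Take $n_0\ge2$, so that $|\mathcal IT|\ge\delta T/2\ge1$ for every candidate or test interval $\mathcal I$. Define

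$$\zeta=\max_{\mathcal I}|\mathcal IT|^{1/2}D_{\mathcal I},$$

where the maximum is over all these intervals. There are at most $T^2$ distinct sets $\mathcal IT$. Applying (3.3) with $t=\mu|\mathcal IT|^{1/2}$, and then (3.2), we get

$$(\mathrm B.4)\qquad\mathrm Ee^{\mu\zeta}\le2T^2\exp(1+K_0\mu^2),\qquad0\le\mu\le(\delta T/2)^{1/2}/K_0.$$

The choice $\mu=1/K_0$ gives $\Pr\{\zeta>K_0(2\log T+x)\}\le2e^{2-x}$ for $x>0$. Therefore

$$(\mathrm B.5)\qquad\mathrm E\zeta^p\le Kk_T^p.$$

Suppose that $\tilde{\mathcal R}$ has a safe test interval $\mathcal U$. Then $\mathcal U\subseteq\mathcal H$ for some interval $\mathcal H\ni z_0$ satisfying (4.2). Since $\tilde{\mathcal R}$ is accepted,

$$(\mathrm B.6)\qquad\begin{aligned}|\tilde S_j(z_0)-S_j(z_0)|&\le|Q_{j,\tilde{\mathcal R};T}-Q_{j,\mathcal U;T}|+|Q_{j,\mathcal U;T}-Q_{j,\mathcal U}|+|Q_{j,\mathcal U}-S_j(z_0)|\\&\le2\eta(\sigma_{\tilde{\mathcal R}}+\sigma_{\mathcal U})k_T+D_{\mathcal U}+2b(\mathcal H)\\&\le K(k_T+\zeta)/\sqrt{\delta T}.\end{aligned}$$

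The last step uses (4.2) and the upper bound in (3.2), which cancels the factors $2^{-j/2}$. Under Assumption 4(a), (B.6) always holds, and (B.5) completes the proof.

Under Assumption 4(b), consider the event $\mathcal A=\{\zeta\le\eta_0Ck_T\}$. On $\mathcal A$, the lower bound in (3.2) gives $D_{\mathcal I}\le\eta\sigma_{\mathcal I}k_T$ for all candidate and test intervals. Also $b(\mathcal R)\le\eta\sigma_{\mathcal R}k_T$, since $\sqrt{\alpha+p}\le\eta_0$. Thus, for every $\mathcal U\in\wp(\mathcal R)$,

$$|Q_{j,\mathcal R;T}-Q_{j,\mathcal U;T}|\le D_{\mathcal R}+b(\mathcal R)+D_{\mathcal U}\le2\eta(\sigma_{\mathcal R}+\sigma_{\mathcal U})k_T.$$

So on $\mathcal A$ the candidate $\mathcal R$ is accepted, $|\tilde{\mathcal R}|\ge|\mathcal R|$, and (B.6) holds.

On $\mathcal A^c$, the loss is at most $D_{\tilde{\mathcal R}}+\kappa\le\zeta(\delta T/2)^{-1/2}+\kappa$. In view of (B.5), it remains to show that $\Pr(\mathcal A^c)\le KT^{-p/2}$. This is Markov's inequality applied to (B.4) with $\mu=(2+p/2)/(\eta_0Cc)$, a value that is admissible once $n_0\ge2K_0^2\mu^2$. $\square$

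**B.3. Proof of Theorem 1.** Because of (B.3), it is enough to control $\tilde\Sigma_T$ in the Euclidean norm.

LEMMA B.1. *Under Assumptions 1–3, $\mathrm E\|\tilde\Sigma_T-\Sigma_T\|_2^2=o(2^{-J_T}T)$.*

PROOF. We use two elementary facts.

(i) If row $s$ of a matrix has at most $2\mathcal L_m$ nonzero entries, each of modulus at most $d(s)\le\kappa2^m$, then the squared Euclidean norm of the matrix is at most $2\kappa\sum_sd(s)$.

(ii) Let $r$ be a positive integer. The oscillations of $S_m$ over the translates by $s/T$, $s\in\mathbb Z$, of an interval of length $r/T$ add up to at most $rL_m$. This is because translates whose indices agree modulo $r$ do not overlap.

Let $\Sigma^\circ_{st}=c_X(s/T,t-s)$, with $c_X$ as in (1.1). Then $\Sigma_T-\Sigma^\circ=\sum_{m<0}\Delta_m$, where

$$(\Delta_m)_{st}=\sum_{k\in\mathbb Z}\{v_m(k)-S_m(s/T)\}\psi_{mk}(s)\psi_{mk}(t).$$

Fact (i) applies to $\Delta_m$ with $d(s)=\max_{s\le k<s+\mathcal L_m}|v_m(k)-S_m(s/T)|$. The rows $s>T-\mathcal L_m$ contribute at most $\kappa$ to $\sum_sd(s)$. By (2.2) and (ii), the other rows contribute at most $2\sqrt\kappa\,C_m+\mathcal L_mL_m$. Thus $\|\Delta_m\|_2\le K$. For $m<-J$ we use instead $\|\Delta_m\|_2\le\kappa2^mT$. Summing over $m$ gives $\|\Sigma_T-\Sigma^\circ\|_2\le K\log T$.

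We turn to $\tilde\Sigma_T-\Sigma^\circ$, taking $T$ so large that $h_TT\ge2$. The entries with $|t-s|>M_T$ contribute at most $Tr_T^2$ to the squared norm. Each of the other entries, of which there are at most $3M_TT$, equals

$$\begin{aligned}&\sum_{m\ge-J}\{Q_{m,\mathcal R_T(s);T}-Q_{m,\mathcal R_T(s)}\}\Psi_m(t-s)\\&\qquad+\sum_{m\ge-J}\{Q_{m,\mathcal R_T(s)}-S_m(s/T)\}\Psi_m(t-s)-\sum_{m<-J}S_m(s/T)\Psi_m(t-s).\end{aligned}$$

By (3.1) and (3.2), the first sum has second moment at most $K\log^2T/(h_TT)$. In the second sum, scale $m$ yields a matrix of squared norm at most $Kh_TTL_m$, by (i) and by (ii) with $r=\lceil2h_TT\rceil$. These norms are summable, since $L_m^{1/2}\le\rho^{1/2}2^m$. The third sum has modulus at most $2\kappa/T$. Altogether,

$$\mathrm E\|\tilde\Sigma_T-\Sigma_T\|_2^2\le K\{h_T^{-1}M_T\log^2T+h_TT+Tr_T^2\},$$

which is $o(2^{-J_T}T)$ by Assumption 3. $\square$

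PROOF OF THEOREM 1. Write $n=|\mathcal RT|$ and drop the indices from $\sigma$, $\tilde\sigma$ and $D$. From Appendix B.1,

$$\sigma^2=2\operatorname{tr}\{(U\Sigma_T)^2\}+C^22^j/n\le2\|U\Sigma_T\|_2^2+C^22^j/n.$$

The triangle inequality and (B.3) give $\sigma\le\tilde\sigma+K\|\tilde\Sigma_T-\Sigma_T\|_2/n$. By Markov's inequality, (3.2) and Lemma B.1,

$$\Pr(2\tilde\sigma<\sigma)\le\frac{K\,\mathrm E\|\tilde\Sigma_T-\Sigma_T\|_2^2}{2^jn}=o(1),$$

uniformly in $j\ge-J_T$. It remains to bound $\Pr(D>\sigma\eta)$. Put $\theta=K_0\eta/(n\sigma)$ and $t=\eta/\{2\sigma(1+\theta)\}$. Then $t\le n/K_0$ and $t\sigma\le\eta/2$, so (3.3) yields

$$\Pr(D>\sigma\eta)\le2\exp(1+t^2\sigma^2-t\sigma\eta)\le2e\exp\Big\{-\frac{\eta^2}{4(1+\theta)}\Big\}.\qquad\square$$
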